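# TIES AND DISAGREEMENTS IN THE DOUBLE LEAST-INDEX RULE FOR QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that Keller's algorithm for quadratic programming chooses its distinguished variable by one fixed numbering and its blocking variable by another, with ties broken arbitrarily. We determine exactly which pairs of numberings guarantee termination. The two numberings split the variables into common consecutive layers. Termination on all problems is guaranteed if and only if each layer has at most three members, or has at most five and lies within the first six variables. We also give the exact answer under every bound on the nullity of the schema, and show that any fixed rule which sees only the sets of candidates and always terminates is an approximate least-index rule. The results apply to the simplex method as a special case.

## 1. Introduction.

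At a degenerate point, a simplicial method may pivot without moving and so return to a basis it has already used. This is known as circling. Bland [1] showed that the simplex method cannot circle if the entering and leaving variables are both chosen by least index. Chang and Cottle [2] carried this double least-index rule over to Keller's algorithm [7] for quadratic programs, convex or not. They also identified cases in which no precaution is needed. One is that a certain block $E$ of the schema is positive definite. Another, which rests on work of Marshall and Suurballe [8], is that there are fewer than two constraints or fewer than six variables, slacks included.

As Chang and Cottle point out, the rule has drawbacks. It cannot favor a steep decrease of the objective, nor can it avoid a small pivot entry. More flexible finite rules have since been found, among them those of Zhang [10] and the s-monotone rules of Csizmadia, Illés and Nagy [4]; see also [5] and the survey [9]. Csizmadia, Csizmadia and Illés [3] showed that such rules remain finite in convex quadratic programming. These rules use the history of the computation, and the theorems about them give sufficient conditions for finiteness. On the other side, small examples of circling have been studied by Marshall and Suurballe [8] and by Hall and McKinnon [6].

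The results of [2] cover two extremes. In one, each variable has its own index, used for both choices. In the other, there are at most five variables and all choices are free. It is natural to ask what lies between. May several variables share an index? Must the two halves of the double rule use the same numbering? Is a numbering needed at all?

In this paper we answer these questions. One might guess that the variables can be grouped in fives, with free choice inside each group. This is true when $E$ has nullity at most two. In general, groups of three are safe and groups of four are not. Theorem 1 gives a necessary and sufficient condition for every pair of numberings and every bound on the nullity.

Theorem 2 concerns arbitrary fixed rules that see only the sets of candidates. If such a rule terminates on all problems, then the variables can be ordered so that it never passes over more than 63 non-candidates beyond the first candidate. Theorem 3 shows that the number of *candidates* passed over need not be bounded. To our knowledge, these results are new even for linear programming. They concern termination only, and we make no claim about the number of pivots or the local minimality of the final point.

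## 2. Quadratic programming

We first recall how circling reduces to a question about linear programs. We then bound from below the size of certain sets of variables in a circle, and match the bounds with two examples.

### 2.1 Statement of the problem.

Fix $N$. A *schema* is a system

$$
\begin{aligned}
y_I&=c+Dx_I+A^Ty_J,\\
x_J&=b-Ax_I+Ey_J,
\end{aligned}\tag{1}
$$

where $I,J$ is any partition of $\{1,\dots,N\}$, $b\ge0$, $D$ is symmetric, and $E$ is symmetric and positive semi-definite. Its *nullity* is that of $E$. When $E=0$, (1) gives the Kuhn-Tucker equations for minimizing $c^Tx_I+\frac12x_I^TDx_I$ subject to $Ax_I\le b$, $x_I\ge0$, and the nullity is the number of rows of $A$.

Keller's algorithm runs as follows, all symbols referring to the current schema.

*Step 1.* If $c\ge0$, stop. Otherwise choose $s$ from the candidates $\{i\in I:c_i<0\}$.

*Step 2.* Increase $x_s$ until $y_s$, or some decreasing basic variable $x_j$, reaches zero. If this never happens, stop.

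a. If $y_s$ has reached zero, exchange it with $x_s$ (an in-pivot) and go to Step 1.

b. Otherwise choose $t$ from the candidates $j$ for which $x_j$ blocks. If $e_{tt}>0$, exchange $x_t$ with $y_t$ (an out-pivot) and resume Step 2. If $e_{tt}=0$, exchange $x_t$ with $x_s$ and $y_s$ with $y_t$ (an exchange pivot) and go to Step 1.

For $D=0$ and $E=0$ this is the simplex method.

**Definition.** An *index rule* $(F,G)$ assigns to each nonempty $S\subseteq\{1,\dots,N\}$ two nonempty subsets $F(S),G(S)$ of $S$. When $S$ is the set of candidates, the rule permits any $s\in F(S)$ in Step 1 and any $t\in G(S)$ in Step 2b. The rule is *$\nu$-finite* if every permitted run from every schema of nullity at most $\nu$ terminates. It is *finite* if it is $\nu$-finite for all $\nu$.

A *numbering* assigns a real number to each index, with ties allowed. Two numberings $\alpha,\beta$ define the rule in which $F(S)$ consists of the minimizers of $\alpha$ on $S$ and $G(S)$ of the minimizers of $\beta$. The rule of [1] and [2] has $\alpha_i=\beta_i=i$.

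Say that $i$ *precedes* $j$ if $\alpha_i<\alpha_j$ and $\beta_i<\beta_j$. Let $\Gamma$ be the graph joining two indices when neither precedes the other. Its connected components are the *layers*.

By transitivity, no index can precede one end of an edge and follow the other. Hence an index outside a layer precedes all of that layer or follows all of it. The layers can therefore be listed as $L_1,L_2,\dots$ so that each member of a layer precedes every member of each later layer. The same holds for the components of any induced subgraph of $\Gamma$. When $\alpha=\beta$, the layers are just the groups of tied indices.

### 2.2 Circles in LP.

Let $R$ be the disjoint union of $H$ and $K$, and consider the program

$$
\text{minimize } z=c^Tx_H\quad\text{subject to}\quad x_K=-Ax_H,\quad x\ge0. \tag{2}
$$

We call $r=|K|$ its *rank*. Assume $c\ne0$, since otherwise there are no pivots. The affine subspaces

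$$
U=\{y:y_H=c+A^Ty_K\},\qquad V=\{x:x_K=-Ax_H,\ c^Tx_H=-1\}
$$

of $\mathbb R^R$ have dimensions $r$ and $|R|-r-1$, and

$$
y^Tx=-1\qquad(y\in U,\ x\in V). \tag{3}
$$

A set $B$ is a basis precisely when the coordinates $y_B$ parametrize $U$. Its *reduced-cost vector* $u$ is the unique point of $U$ with $u_B=0$. An index $s$ may enter if $u_s<0$. The corresponding *direction* $d$ is the unique point of $V$ supported on $B\cup\{s\}$, and $d_s>0$. An index $t$ may then leave if $d_t<0$. A *circle* is a nonempty closed sequence of such pivots $(B,s,t)$.

**Lemma 1** (Chang and Cottle). *Every infinite run of Keller's algorithm contains a closed sequence of exchange pivots. Let $R$ be the set of indices exchanged in this sequence, and let $K=R\cap J$ at its start. Then $b_K=0$ and $E_{K\cdot}=0$, and the sequence is a circle of the program (2) formed from the entries of $c$ and $A$ indexed in $R$. At each pivot, the candidates in $R$ for the two choices are the negative coordinates of $u$ and of $d$. The rank is at most the nullity of the initial schema.*

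*Conversely, every circle of (2) is a circle of Keller's algorithm with $b=0$, $E=0$ and any symmetric $D$.*

The description of the sequence is the content of Lemmas 1–3 and the proof of Theorem 1 in [2], where the least-index rule is used only in the final step. The bound on the rank follows because $E$ has $|K|$ zero rows and Keller's pivots preserve its nullity [2, Section 2.3]. For the converse, each increase of $x_s$ is blocked at once, so $x$ stays at zero and $D$ has no effect on the candidates.

We shall need the following form of LP duality.

**Lemma 2.** *For every circle of rank $r$ on $R$, there is a circle of rank $|R|-r-1$ on $R$ with the same cyclic sequence of vectors and chosen indices, but with reduced-cost vectors and directions interchanged, and with entering and leaving interchanged.*

Proof. For a pivot $(B,s,t)$ of the circle, put $B^*=R\setminus(B\cup\{s\})$. Since $u_s\neq0$, the equation $z=-1$ can be solved for $x_s$ in the tableau of $B$. Thus

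$$
V=\{x:x_{B\cup\{s\}}=c^*+(A^*)^Tx_{B^*}\}
$$

for some $A^*$ and $c^*\ne0$.

Fix one pivot, form the program (2) with these data, and let $U^*,V^*$ be its two affine spaces. Then $U^*=V$. Moreover, $V^*$ consists of all $y$ with $y^Tx=-1$ for every $x\in V$. It contains $U$ and has dimension $r$, so $V^*=U$.

For every pivot of the circle, $B^*$ is therefore a basis of the new program, with reduced-cost vector $d$. Let the next pivot be $(B',s',t')$, with reduced-cost vector $u'$. The index $t$ may enter $B^*$. The direction is the point of $U$ supported on $B^*\cup\{t\}=R\setminus B'$, which is $u'$. Hence $s'$ may leave, and the resulting basis is $(B')^*$. □

### 2.3 Closed sets.

**Definition.** A nonempty set $T$ of indices is *closed* for a circle if

(i) each member of $T$ enters and leaves during the circle;

(ii) whenever a member of $T$ enters, $u_i\ge0$ for all $i\notin T$;

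(iii) whenever a member of $T$ leaves, $d_i\ge0$ for all $i\notin T$.

A closed set remains closed for the dual circle of Lemma 2. Bland's argument amounts to showing that no single index forms a closed set. The next lemma extends his use of (3).

**Lemma 3.** *A closed set $T$ meets every basis of the circle, and $|T|\ge4$.*

Proof. Regard each pivot as an entry followed by a departure, and follow the set $X$ of members of $T$ currently present. It makes a closed walk among the subsets of $T$. A step from $X$ that adds $j$ comes with a vector $u$ such that $u_X=0$ and $u_j<0$. A step from $X$ that removes $j$ comes with a vector $d$ such that $d_{T\setminus X}=0$ and $d_j<0$. By (3) and closedness, any such $u$ and any such $d$ satisfy

$$
\sum_{i\in T}u_id_i<0. \tag{4}
$$

The walk never reverses its preceding step, for the sum in (4) would then be $u_jd_j>0$. If it reached $\emptyset$ by removing $j$, then $d_j$ would be the only nonzero entry of $d_T$, and any $u$ with which $j$ enters would violate (4). Likewise, if it reached $T$ by adding $j$, then $u_j$ would be the only nonzero entry of $u_T$, and any $d$ with which $j$ leaves would violate (4). This proves the first assertion and excludes $|T|\le2$.

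If $|T|=3$, the six remaining subsets form a hexagon, and the walk must go round it. Name the indices so that the walk contains

$$
\{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \{3\},\ \{3,1\}.
$$

The vectors for the first, second, fourth and fifth steps have the following signs on $T$:

$$
u=(0,-,*),\qquad d=(-,*,0),\qquad d'=(0,-,*),\qquad u'=(-,*,0).
$$

Applying (4) to $u,d$ gives $d_2>0$. Applying it to $u',d'$ gives $u'_2>0$. But then $u',d$ violate (4). □

In rank two we can say more. Here $U$ is a plane on which each $y_i$ is an affine function. Let $\ell_i$ be the zero set of $y_i$, and let $[i,j]$ be the determinant of the gradients of $y_i$ and $y_j$ in fixed affine coordinates. The pair $\{i,j\}$ is a basis when $[i,j]\ne0$. Its reduced-cost vector is the point $\ell_i\cap\ell_j$, which we call its *vertex*.

Let $\{t,j\}$ and $\{s,j\}$ be bases with vertices $v$ and $v'$. If $y_s(v)<0$, then (3) gives $d_ty_t(v')=-1$. Consequently there is a pivot from the first basis to the second if and only if

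$$
y_s(v)<0<y_t(v'). \tag{5}
$$

In words, both $y_s$ and $y_t$ must increase strictly along $\ell_j$ from $v$ to $v'$. Two such functions increase in the same direction along $\ell_j$ exactly when $[s,j]$ and $[t,j]$ have the same sign. Thus a pivot preserves the sign of the determinant if the entering index takes the place of the leaving one.

The next lemma is due to Marshall and Suurballe [8]. We include a short proof that allows arbitrary pivot choices.

**Lemma 4.** *The bases of a circle of rank two together contain at least six indices.*

Proof. Take a shortest circle on the indices in question. There is no pivot from one of its bases to another except to the next one. By (5), two successive pivots along the same line could be merged. So the bases have the form $\{k_p,k_{p+1}\}$, with vertices $v_p$, for a periodic sequence $(k_p)$. Put $f_p=y_{k_p}$. Then

$$
f_p(v_{p-2})<0,\qquad f_p(v_{p-1})=f_p(v_p)=0,\qquad f_p(v_{p+1})>0.
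$$

These signs show that any four consecutive $k_p$ are distinct.

Suppose $k_4=k_0$. The line $\ell_{k_0}$ contains $v_{-1},v_0,v_3,v_4$. Since $f_0(v_1)>0>f_0(v_2)$, it also meets the open segment $v_1v_2$ at a point $q$. The signs $-,0,+$ are taken by $f_1$ at $v_{-1},v_0,q$, by $f_2$ at $v_0,q,v_3$, and by $f_3$ at $q,v_3,v_4$. Hence $v_{-1},v_0,q,v_3,v_4$ lie on the line in this order. It follows that $f_5(v_{-1})<0<f_{-1}(v_4)$. By (5) there is a pivot from $v_{-1}$ to $v_4\neq v_0$, a contradiction.

Thus any five consecutive $k_p$ are distinct. With only five indices, the sequence would have period five. This is impossible, since the signs of $[k_p,k_{p+1}]$ alternate. □

**Lemma 5.** *If a circle of rank at most two has a closed set $T$, then its rank is two and $|T|\ge6$.*

Proof. We shall construct a circle whose bases lie in $T$. Put

$$
C=\{y\in U:y_i\ge0\text{ for all }i\notin T\}.
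$$

Whenever a member of $T$ enters, the reduced-cost vector lies in $C$. Whenever one leaves, (3) gives

$$
\sum_{i\in T}d_iy_i<0\quad\text{throughout }C. \tag{6}
$$

Write $j\prec i$ if there is a $\mu>0$ such that $y_j<\mu y_i$ throughout $C$. This relation is transitive.

Call a basis *thin* if it has one member in $T$, and *full* if it has two. By Lemma 3 there are no others. If a pivot between thin bases replaces $i\in T$ by $j\in T$, then $j\prec i$ by (6). If all bases were thin, going round the circle would give $i\prec i$. This is false at the reduced-cost vector of that pivot, which lies in $C$ and has $y_i=0$. So the rank is two and some basis is full.

Consider a full basis $\{i,j_0\}$ followed by a nonempty maximal string of thin bases, $i$ being the index that leaves. Let $j_0,j_1,\dots,j_k$ be the successive members of $T$ in the string, and let $\{j_k,h\}$ be the next full basis. Put $j_{k+1}=h$. For $0\le p\le k$, let $w_p\in C\cap\ell_{j_p}$ be the vertex at which $j_{p+1}$ enters.

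The pivot that produced $\{i,j_0\}$ started from a vertex $w\in C$. Apply (6) at $w$ to the direction with which $i$ leaves. If $i$ had entered at $w$, we would have $y_i(w)<0=y_{j_0}(w)$, contrary to (6). Hence $j_0$ entered at $w$, and $y_i(w)=0>y_{j_0}(w)$. Now (6) forces $d_{j_0}>0$, so

$$
j_k\prec\dots\prec j_0\prec i. \tag{7}
$$

Orient the plane so that $[i,j_0]>0$. Since pivots preserve this sign, every basis $\{a,j_p\}$ of the string has $[a,j_p]>0$, and also $[h,j_k]>0$. We claim that

$$
[i,j_p]>0\qquad(0\le p\le k).
$$

Suppose this holds for some $p<k$, and write

$$
y_{j_{p+1}}=\gamma+\xi y_i+\eta y_{j_p}.
$$

Let $\{a,j_p\}$ be the basis at $w_p$. The direction of its pivot has $d_a\ge0$ and $d_{j_{p+1}}>0$. Taking gradients in (3) gives

$$
d_a[a,j_p]+d_{j_{p+1}}\,\xi\,[i,j_p]=0,
$$

so $\xi\le0$. By (7), all three of $y_i$, $y_{j_p}$ and $y_{j_{p+1}}$ are strictly larger at $w_{p+1}$ than at $w$. Therefore $\eta>0$, and $[i,j_{p+1}]=\eta[i,j_p]>0$. This proves the claim.

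Call $\{i,j_k\}$ the *substitute* for this occurrence of $\{i,j_0\}$, and let $v^*$ be its vertex. It has two properties.

(a) In the direction of the pivot from $w$ along $\ell_i$, the function $y_{j_k}$ increases, because $[i,j_k]$ and $[i,j_0]$ are positive. Since $y_{j_k}(w)<0$ by (7), $v^*$ lies ahead of $w$.

(b) In the direction of the pivot from $w_k$ along $\ell_{j_k}$, the function $y_i$ increases, because $[i,j_k]$ and $[h,j_k]$ are positive. Since $y_i(w_k)>0$ by (7), $v^*$ lies behind $w_k$.

A full basis immediately followed by another full basis is its own substitute.

Now let $P,Q$ be successive full bases of the circle, and let the pivot into $Q$ start at $w'$ and run along $\ell_j$. Both substitutes contain $j$. By (a), (b) and (5), the vertex of the substitute for $P$ is at or behind $w'$, and that of the substitute for $Q$ is ahead of $w'$. Moreover, the function belonging to the other index of each substitute increases in the direction of travel. By (5), there is a pivot from the first substitute to the second. The substitutes therefore form a circle within $T$, and Lemma 4 applies. □

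### 2.4 Finiteness of Keller's method with two numberings.

Two circles will account for all failures. In the tables, $u$ and $d$ are given up to positive factors.

**Example 1.** This is the linear part of the example in [2], which is adapted from [8]. It has rank two.

$$
\begin{aligned}
z&=-x_1+7x_2+x_3+2x_4,\\
x_5&=-\tfrac12x_1+\tfrac{11}2x_2+\tfrac52x_3-9x_4,\\
x_6&=-\tfrac12x_1+\tfrac32x_2+\tfrac12x_3-x_4.
\end{aligned}
$$

| Basis | $u$ | $s$ | $d$ | $t$ |
|---|---|---|---|---|
| 5, 6 | $(-1,7,1,2,0,0)$ | 1 | $(2,0,0,0,-1,-1)$ | 5 |
| 1, 6 | $(0,-4,-4,20,2,0)$ | 2 | $(11,1,0,0,0,-4)$ | 6 |
| 1, 2 | $(0,0,-2,12,1,1)$ | 3 | $(-1,-1,2,0,0,0)$ | 1 |
| 2, 3 | $(4,0,0,-4,-2,12)$ | 4 | $(0,-2,8,1,0,0)$ | 2 |
| 3, 4 | $(2,2,0,0,-1,7)$ | 5 | $(0,0,-2,-1,4,0)$ | 3 |
| 4, 5 | $(-2,10,2,0,0,-2)$ | 6 | $(0,0,0,-1,9,1)$ | 4 |

This circle is permitted when

$$
\beta_1\le\beta_2,\quad\alpha_2\le\alpha_3,\quad\beta_3\le\beta_4,\quad\alpha_4\le\alpha_5,\quad\beta_5\le\beta_6,\quad\alpha_6\le\alpha_1. \tag{8}
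$$

**Example 2.** Consider the program of rank three

$$
\begin{aligned}
z&=-x_2-4x_3+3x_4+x_7,\\
x_1&=x_2+x_3-x_4,\\
x_5&=-x_2-3x_3+2x_4+x_7,\\
x_6&=3x_2+8x_3-5x_4-2x_7.
\end{aligned}
$$

Its equations can also be written as

$$
p=x_1-x_2=x_3-x_4,\quad q=x_2+x_4,\quad x_5=p+z,\quad x_6=q-2z,\quad x_7=4p+q+z,
$$

so it is invariant under the permutation $(1\,3)(2\,4)$ of the variables.

| Basis | $u$ | $s$ | $d$ | $t$ |
|---|---|---|---|---|
| 1, 5, 6 | $(0,-1,-4,3,0,0,1)$ | 2 | $(1,1,0,0,-1,3,0)$ | 5 |
| 1, 2, 6 | $(0,0,-1,1,1,0,0)$ | 3 | $(-2,-3,1,0,0,-1,0)$ | 6 |
| 1, 2, 3 | $(0,0,0,0,4,1,-1)$ | 7 | $(-1,-2,1,0,0,0,1)$ | 1 |
| 2, 3, 7 | $(1,0,0,1,-1,-1,0)$ | 5 | $(0,-2,2,0,1,0,5)$ | 2 |
| 3, 5, 7 | $(0,1,0,1,0,-1,0)$ | 6 | $(0,0,0,0,-1,2,-1)$ | 7 |

These pivots lead to the basis $\{3,5,6\}$, and their five images under the permutation lead back to $\{1,5,6\}$. The set $\{1,2,3,4\}$ is closed, so Lemma 3 is sharp. The circle is permitted when

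$$
\beta_1\le\beta_2,\quad\alpha_2\le\alpha_3,\quad\beta_3\le\beta_4,\quad\alpha_4\le\alpha_1, \tag{9}
$$

$$
\beta_7\le\beta_5,\quad\alpha_5\le\alpha_6,\quad\beta_6\le\min\{\beta_1,\beta_2,\beta_3,\beta_4\}. \tag{10}
$$

By Lemma 2, another circle of rank three is permitted when (9) and (10) hold with $\alpha$ and $\beta$ interchanged.

It remains to locate these patterns in a given pair of numberings.

**Lemma 6.** *Suppose neither numbering has ties, and let $X$ induce a connected subgraph of $\Gamma$, with $|X|\ge4$.*

(a) *If $|X|$ is even, then $X$ can be arranged in a cycle whose steps alternately increase $\beta$ and increase $\alpha$.*

(b) *Let $a$ and $b$ minimize $\alpha$ and $\beta$, respectively, on $X$. Then $X\setminus\{a\}$ or $X\setminus\{b\}$ is connected.*

Proof. (a) Take a shortest path $i_1,\dots,i_p$ within $X$ from the index of greatest $\alpha$ to that of least $\alpha$. Each step increases one numbering and decreases the other. Two successive steps of the same kind would allow a shortcut, so the kinds alternate. The first and last steps decrease $\alpha$, hence increase $\beta$, and $p$ is even.

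List the remaining indices by taking alternately the one of least $\beta$ and the one of least $\alpha$ among those not yet listed, beginning with $\beta$. The step out of $i_p$ increases $\alpha$ by the choice of $i_p$. The following steps alternate as required by construction. The closing step into $i_1$ increases $\alpha$ by the choice of $i_1$.

(b) Suppose $X\setminus\{a\}$ is disconnected, and let $Y$ be its first component. The index $a$ has a neighbor in every component. Let $j$ be a neighbor outside $Y$. Since $\alpha_a<\alpha_j$, we have $\beta_j<\beta_a$. Thus $\beta_i<\beta_j<\beta_a$ for all $i\in Y$. It follows that $b\in Y$ and that $a$ is adjacent to all of $Y$. Removing $b$ therefore leaves a connected graph. □

We can now prove the main result.

**Theorem 1.** *Let $\alpha,\beta$ be numberings whose layers have sizes $\lambda_1,\lambda_2,\dots$ in order. The rule they define is*

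(a) *always $1$-finite;*

(b) *$2$-finite if and only if $\lambda_k\le5$ for every $k$;*

(c) *$\nu$-finite, for any given $\nu\ge3$, if and only if every $k$ satisfies*

$$
\lambda_k\le3,\qquad\text{or}\qquad\lambda_k\le5\ \text{ and }\ \lambda_1+\dots+\lambda_k\le6.
$$

*When the condition in (b) or (c) fails, circling is permitted on a schema with $b=0$, $E=0$ and arbitrary symmetric $D$. In particular, it is permitted on a linear program and on a strictly convex quadratic program.*

Proof. *Sufficiency.* Suppose a run is infinite. Take the circle of Lemma 1, with index set $R$ and rank $r\le\nu$. Let $L_k$ be the last layer that meets $R$, and put $T=R\cap L_k$. The rule chooses a member of $T$ only when no member of an earlier layer is a candidate. Hence $T$ is closed.

If $\nu\le1$, this contradicts Lemma 5. If $\nu=2$, that lemma gives $\lambda_k\ge6$, contrary to the condition in (b).

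Now assume the condition in (c). Lemma 3 gives $\lambda_k\ge4$, so $|T|\le5$ and $|R|\le6$. The ranks of the circle and its dual add up to $|R|-1\le5$, so one of them is at most two. Since $T$ is closed for both, Lemma 5 gives $|T|\ge6$, a contradiction.

*Necessity.* We first remove ties. Replace $\alpha$ by the lexicographic order of the triples $(\alpha_i,-\beta_i,i)$, and $\beta$ by that of $(\beta_i,-\alpha_i,-i)$, using the original values in both. The relation "precedes" is unchanged, and every choice of the new rule is permitted by the old one.

Indices not used in an example will be nonbasic, with zero columns in $A$ and $c_i=1$. They are never candidates.

If some layer has at least six members, it contains a connected set of six. By Lemma 6(a) these can be labeled to satisfy (8), and Example 1 gives circling with nullity two. This proves (b) and part of (c).

It remains to treat a layer $L_k$ with $\lambda_k\in\{4,5\}$ and $\lambda_1+\dots+\lambda_k\ge7$.

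If $\lambda_k=4$, label its members to satisfy (9), using Lemma 6(a). Take three indices from earlier layers. Give the label 7 to the one of least $\beta$, and label the other two so that $\alpha_5<\alpha_6$. Then (10) holds.

If $\lambda_k=5$, apply Lemma 6(b). Since the dual of Example 2 is also available, we may suppose that removing the index of least $\beta$ leaves $L_k$ connected. Give that index the label 6, and label the other four to satisfy (9). Take two indices from earlier layers and label them so that $\beta_7<\beta_5$. Again (10) holds.

In both cases Example 2 or its dual gives circling with nullity three. The last assertion follows from Lemma 1. □

**Corollary.** *Divide the indices into consecutive groups of $g$, the last possibly smaller. At each choice, allow any candidate from the first group that contains one. This rule is finite for every $N$ if and only if $g\le3$. It is $2$-finite for every $N$ if and only if $g\le5$.*

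Proof. Apply Theorem 1 with $\alpha_i=\beta_i=\lceil i/g\rceil$. □

Thus, within groups of three, one may prefer the most negative $y_s$ and the largest pivot entry. The exceptional clause in Theorem 1 makes the position of a larger layer matter. Layer sizes $2,4,3,3,\dots$ and $1,5,3,3,\dots$ are safe, whereas $3,4$ and $2,5$ are not.

Theorem 1 of [2] is the case in which all layers are single indices. The corollary to that theorem is the case of one layer. Part (a) extends the finiteness statement of [2, Section 2.5] from nullity zero to nullity one.

### 2.5 On dropping the numberings.

A general index rule need not come from any numbering. Its choices from different sets may be unrelated, and its preferences between pairs need not be transitive. Nevertheless, finiteness forces it to follow a single ordering up to a bounded error.

**Theorem 2.** *For every $N$ and every finite index rule $(F,G)$, there is a linear ordering of the indices with the following property. For every nonempty set $S$ and every $j\in F(S)\cup G(S)$, at most 63 indices outside $S$ lie between the first member of $S$ and $j$.*

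Proof. For each pair $\{i,j\}$, fix one member of $F(\{i,j\})$, and write $i\to_Fj$ if it is $i$. Define $\to_G$ likewise. These are two tournaments.

There cannot be distinct indices $i_1,\dots,i_6$ and a set $S$ such that

$$
\begin{gathered}
i_1\to_Gi_2\to_Fi_3\to_Gi_4\to_Fi_5\to_Gi_6,\\
S\cap\{i_1,\dots,i_6\}=\{i_1,i_6\},\qquad i_6\in F(S).
\end{gathered}\tag{11}
$$

To see this, place Example 1 on $i_1,\dots,i_6$. For each other $k\in S$, add a nonbasic variable whose equation in $U$ is $y_k=y_{i_6}$. Give the remaining indices zero columns and positive costs. In Example 1, $u_6$ is negative only at the last pivot. The candidates to enter at that pivot are therefore exactly the members of $S$, and all other candidate sets are unchanged. So the circle is permitted. By Lemma 2, (11) is also impossible with $F$ and $G$ interchanged.

Any $2^{p-1}$ indices contain a directed path on $p$ vertices whose steps belong to prescribed tournaments. Indeed, choose a vertex that beats at least half the others in the first prescribed tournament, and continue among those it beats. Using $p=4$ and $p=5$ in (11), we obtain two facts. Both also hold with $F$ and $G$ interchanged.

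(A) If $i\in S$, $j\in F(S)$ and $i\ne j$, at most 7 indices $k\notin S$ satisfy $i\to_Gk\to_Gj$.

(B) For each $i$, at most 15 indices $k$ satisfy $i\to_Gk\to_Fi$.

For (B), take $i_1=i$ and $S=\{i_1,i_6\}$.

Let $\sigma(i)$ be the number of $k$ with $k\to_Gi$, and order the indices by nondecreasing $\sigma$. Let $\pi(i,j)$ be the number of $k$ with $i\to_Gk\to_Gj$. If $i\to_Gj$, then

$$
\sigma(j)-\sigma(i)=1+\pi(i,j)-\pi(j,i).
$$

Call $(i,j)$ *reversed* if $i$ is later than $j$ but beats $j$ in both tournaments. For such a pair, the left side is nonpositive, and $\pi(j,i)\le7$ by (A). Hence $\pi(i,j)\le6$.

For fixed $i$ there are at most 13 reversed pairs $(i,j)$. Among 14 such indices $j$, one would be beaten in $\to_G$ by at least seven of the others, giving $\pi(i,j)\ge7$. Similarly, for fixed $j$ there are at most 13 reversed pairs $(i,j)$, since among 14 such indices $i$ one would beat at least seven of the others. Together with (B), this shows that in either tournament each index beats at most 28 earlier indices and is beaten by at most 28 later ones.

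Now let $i$ be the first member of $S$, and let $j\in F(S)$, $j\neq i$. Among the indices $k\notin S$ between them, at most 28 have $k\to_Gi$, and at most 28 have $j\to_Gk$. The rest satisfy $i\to_Gk\to_Gj$, so by (A) there are at most 7 of them. The total is at most 63. For $j\in G(S)$, use $\to_F$ in the same way. □

It is essential that Theorem 2 counts only the indices outside $S$.

**Theorem 3.** *Let $F(S)$ consist of those $j$ for which every integer from $\min S$ to $j$ belongs to $S$, and let $G(S)=\{\min S\}$. Both $(F,G)$ and $(G,F)$ are finite.*

Proof. Suppose $(F,G)$ permits an infinite run, and take the circle of Lemma 1. Let $u$ be a reduced-cost vector with which the greatest index of $R$ enters. By the definition of $F$, the set $X=\{i\in R:u_i<0\}$ is a final segment of $R$. All its members are nonbasic at that moment.

Go backwards round the circle to the most recent departure of a member $k$ of $X$, and let $d$ be the direction of that pivot. Any other member of $X$ in the support of $d$ would have had to leave later. Hence $d_i=0$ for $i\in X\setminus\{k\}$. Every $i\in R\setminus X$ has $u_i\ge0$. It also has $d_i\ge0$, because $i<k$ and $k$ left by least index. Thus $u^Td\ge u_kd_k>0$, contrary to (3).

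For $(G,F)$, apply the same argument to the dual circle. □

**Remarks.** The device of looking at the most recently moved variable, used in the last proof, is familiar from last-in-first-out rules [10]. Here it enters only the proof, and the rule keeps no history.

Theorem 2 gives a necessary condition, and we do not claim that the constant 63 is best possible. The theorem does not cover lexicographic or history-dependent rules, since these use more information than the current set of candidates.

## BIBLIOGRAPHY

[1] R.G. BLAND, "New finite pivoting rules for the simplex method", Mathematics of Operations Research 2 (1977), 103-107.

[2] Y.-Y. CHANG and R.W. COTTLE, Least-index resolution of degeneracy in quadratic programming, Technical Report 78-3, Department of Operations Research, Stanford University, 1978. Also in Mathematical Programming 18 (1980), 127-137. Statement numbers refer to the report.

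[3] A. CSIZMADIA, Z. CSIZMADIA and T. ILLÉS, "Finiteness of the quadratic primal simplex method when s-monotone index selection rules are applied", Central European Journal of Operations Research 26 (2018), 535-550.

[4] Z. CSIZMADIA, T. ILLÉS and A. NAGY, "The s-monotone index selection rules for pivot algorithms of linear programming", European Journal of Operational Research 221 (2012), 491-500.

[5] K. FUKUDA and T. MATSUI, "On the finiteness of the criss-cross method", European Journal of Operational Research 52 (1991), 119-124.

[6] J.A.J. HALL and K.I.M. McKINNON, "The simplest examples where the simplex method cycles and conditions where EXPAND fails to prevent cycling", Mathematical Programming 100 (2004), 133-150.

[7] E.L. KELLER, "The general quadratic optimization problem", Mathematical Programming 5 (1973), 311-337.

[8] K.T. MARSHALL and J.W. SUURBALLE, "A note on cycling in the simplex method", Naval Research Logistics Quarterly 16 (1969), 121-137.

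[9] T. TERLAKY and S. ZHANG, "Pivot rules for linear programming: a survey on recent theoretical developments", Annals of Operations Research 46 (1993), 203-233.

[10] S. ZHANG, "On anti-cycling pivoting rules for the simplex method", Operations Research Letters 10 (1991), 189-192.
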